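# Near-Optimal Integral Multicommodity Flow in Undirected Graphs with Capacities of Order log log n

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that if all capacities of an undirected graph on $n$ vertices are at least $C\omega^{-5}\log\log n$, for an absolute constant $C$, then an integral multicommodity flow whose total value is within a factor $1+\omega$ of the fractional maximum can be found in expected polynomial time. Earlier results needed capacities of order $\log n$. For fixed $\omega<1$ the new bound is tight up to a constant factor.

## 1 Introduction

Take a fractional multicommodity flow in a graph whose edges have capacity $B$, and let every unit of flow pick one of its paths at random. A given edge is overloaded by a factor $1+\varepsilon$ with probability $e^{-\Omega(\varepsilon^2B)}$. If $B$ is of order $\log n$ then no edge is overloaded. If $B$ is of order $\log\log n$ then one edge in $\mathrm{polylog}\,n$ may be overloaded, and a long path is likely to meet one. In a grid, however, the few excess paths could step around such an edge, using a small part of the capacity that was held back for this purpose. This paper shows that a repair of this kind is possible in every undirected graph.

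The argument for capacities $O(\omega^{-2}\log n)$ is the randomized rounding of Raghavan and Thompson [17]. Garg and Könemann [11, Corollary 7.2] deduced from their packing algorithm that capacities $O(\omega^{-2}\log L)$ suffice for an integral $(1+\omega)$-approximation, where $L$ bounds the number of edges on a path. The local lemma gives similar bounds in terms of $L$ [14]. In general $L$ is polynomial in $n$, and in directed graphs the dependence on $n$ cannot be improved much [9].

For undirected graphs much has been learnt about very small capacities. With unit capacities the integrality gap can be $\Omega(\sqrt n)$ [12]. Andrews [1] obtained a polylogarithmic approximation for edge-disjoint paths with congestion $\mathrm{poly}(\log\log n)$. Chuzhoy [7] reduced the congestion to a constant, and Chuzhoy and Li [10] to 2. Andrews *et al.* [2] proved hardness and integrality gaps for congestion up to $O(\log\log n/\log\log\log n)$. To our knowledge, no published algorithm achieves even a constant approximation with congestion $o(\log n/\log\log n)$.

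**Our Contributions.** We determine, up to a constant factor, the capacity at which integral and fractional maximum multicommodity flow in undirected graphs become nearly equal.

- Capacities $O(\omega^{-5}\log\log n)$ suffice for a randomized $(1+\omega)$-approximation, whatever the lengths of the paths (Theorem 5.1). Commodities may have upper bounds, so edge-disjoint paths with congestion is a special case.
- With capacities $\delta\log\log n$, for a small constant $\delta$, the gap can be 2 (Theorem 6.1). This uses the construction of [2].

| Quantity (undirected graphs) | Previous best | This paper |
|---|---|---|
| Capacity sufficient for an integral $(1+\omega)$-approximation | $O(\omega^{-2}\log n)$ [17], $O(\omega^{-2}\log L)$ [11] | $O(\omega^{-5}\log\log n)$ |
| Ratio for disjoint paths with congestion $C\omega^{-5}\log\log n$, $\omega$ fixed | polylogarithmic [7, 10] | $1+\omega$ |
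| Integrality of a $(1+\omega)$-approximation, integer capacities | $\Omega(\omega^2/\log L)$ [11] | $\Omega(\omega^5/\log\log n)$ |

Table 1: Comparison with earlier bounds.

Our objective is the total, unweighted flow. We make no claim about routing all demands, and we have not optimized the running time or the dependence on $\omega$.

The repair is carried out in section 3, for graphs in which no small cut has two large sides. Damaged pieces of paths are rerouted with a theorem of Chalermsook *et al.* [3], which applies if they are sparse in every cut. The difficulty is that a few long paths that happen to run together can damage all the paths crossing a cut. Our main new idea is a rule for choosing which pieces to remove that prevents this.

Section 4 deals with small cuts by contracting sets that behave like single vertices. Such sets, and the idea of certifying them by many disjoint well-connected subsets, come from Chuzhoy's flow sparsifiers [8]. Those are fractional and lose a constant factor, while we need integral ones that lose only $1+O(\varepsilon)$.

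## 2 Groups, cuts and crossbars

Graphs are undirected and may have parallel edges. Until section 5 edges have no capacities, and the *congestion* of a flow or set of paths is its largest load on an edge. We write $\partial A$ for the set of edges leaving a vertex set $A$, and $\mathrm{vol}(A)$ for the sum of the degrees in $A$. The parameter $\varepsilon$ is below a small absolute constant, $C$ stands for sufficiently large absolute constants, and hidden constants are absolute. All constructions take expected polynomial time.

We often place *tokens* on vertices, possibly several on one vertex. A graph is *$\phi$-linked* if every cut has at least $\phi$ times as many edges as its lighter side has tokens. We use the following known results.

**(F1)** From a graph with $t$ tokens one can delete $O(\phi t\log^2t)$ edges so that every component is $\phi$-linked. (Remove approximate sparsest cuts [15] repeatedly and charge the lighter side.)

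**(F2)** [7] In a $\frac13$-linked graph with $t$ tokens one can partition the tokens into classes of size $\mathrm{polylog}\,t$ so that any set of pairs using at most one token of each class, once, can be routed integrally with congestion $O(1)$.

**(F3)** [16, 13] For a connected graph with $m$ edges one can find a rooted tree $T$ of height $O(\log m)$, whose leaves are the vertices, with the following property. For a tree edge $f$ let $V_f$ be the set of leaves below $f$ and let $u(f)=|\partial V_f|$. If at most $u(f)$ demand crosses $V_f$ for every $f$, then the demands can be routed fractionally with congestion $\mathrm{polylog}\,m$.

**(F4)** [3] There is a factor $\mathrm{polylog}\,m$ such that integer demands which can be routed fractionally with congestion $1/\mathrm{polylog}\,m$ can be routed integrally with congestion $O(1)$.

**(F5)** [18] In a finite product space, the probability that events $A_1,\dots,A_j$ are certified by pairwise disjoint sets of coordinates is at most $\prod_i\Pr[A_i]$.

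We also use the grouping technique of [4]. Suppose a connected graph has $t\ge g$ tokens. By cutting up a tour around a spanning tree we divide the tokens into $\lfloor t/g\rfloor$ *groups*, with sizes in $[g,2g)$. Each group lies on a walk, and the walks together use every edge at most twice.

**Claim 2.1.** *In a connected graph with tokens we can either find a cut with fewer than $\kappa$ edges whose sides are connected and have at least $g$ tokens each, or conclude that every cut with fewer than $\kappa$ edges has a side with at most $4\kappa g$ tokens.*

*Proof.* Form groups and compute a minimum cut between every two vertex-disjoint walks. Such a cut has connected sides, and we return it if it has fewer than $\kappa$ edges. Any cut with fewer than $\kappa$ edges splits fewer than $2\kappa$ walks. So a side with more than $4\kappa g$ tokens contains a whole walk, and if both sides do then our search succeeds. □

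**Claim 2.2.** *In a connected $\phi$-linked graph with $t$ tokens, form groups with $1/\phi\le g\le t$. We can choose $t/(g\,\mathrm{polylog}\,t)$ tokens from distinct groups, called* ports, *so that every matching on the ports can be routed integrally with congestion $O(1)$.*

*Proof.* Keep one token from each group. Suppose a cut has $x$ edges and at least $y$ kept tokens on each side. Each side then contains at least $y-2x$ whole groups, so $x\ge y-2x$. The graph is thus $\frac13$-linked for the kept tokens, and we take one token from each class of (F2). □

## 3 Thick graphs

A *request* is a pair of vertices with a flow of value at most 1 between them. The value is its *mass*. To *draw* from a request is to pick each flow path with probability equal to its flow, and nothing with the remaining probability.

Suppose we have at most $m$ requests, whose flows together have congestion at most an integer $B$. A randomized procedure *rounds* them if it outputs at most one path per request, joining its two vertices, so that

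- the paths have congestion $(1+O(\varepsilon))B$, and
- a request of mass $x$ gets a path with probability at least $(1-e^{-\Omega(\varepsilon^2B)})x-m^{-10}$.

Define
$$\Lambda=\lceil(\varepsilon^{-1}\log m)^{c_0}\rceil,\qquad K=\Lambda^{23},$$
where the constant $c_0$ is so large that $\Lambda$ exceeds $C\varepsilon^{-5}\log m$ and all polylogarithmic factors of section 2 for graphs of size $O(m)$. A connected graph is *$q$-thick* if every cut with fewer than $K$ edges has a side of volume at most $q$.

In this section $H$ is a $q$-thick graph with at most $3m$ edges, and
$$B\ge C\varepsilon^{-2}\log(q\Lambda).\tag{1}$$
If $B>\Lambda$ or $\mathrm{vol}(H)<4Kq$, we draw from all requests independently and discard the paths that meet an edge of load above $(1+\varepsilon)B$. By the Chernoff bound and a union bound over the edges, this rounds the requests. So we assume $B\le\Lambda$ and $\mathrm{vol}(H)\ge4Kq$.

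### 3.1 Hubs

Let $g=8q\Lambda$. We collect disjoint vertex sets called *clusters*. Suppose a set $A$ outside the present clusters has $|\partial A|<\mathrm{vol}(A)/g$; one maximum flow computation finds such a set if it exists. Put $\deg_H(v)$ tokens on each $v\in A$ and apply (F1) to $H[A]$ with $\phi=1/g$. The boundaries of the components add up to at most $3\Lambda\,\mathrm{vol}(A)/g$, so some component $U$ has $|\partial U|\le3\,\mathrm{vol}(U)/(8q)$. We make $U$ a cluster and repeat.

Every cluster has $\mathrm{vol}(U)\ge2Kq$. This is immediate if $|\partial U|\ge K$ or $U=V(H)$. Otherwise $1\le|\partial U|<K$. Then $\mathrm{vol}(U)>q$, so the complement of $U$ has volume at most $q$.

Claim 2.2 therefore gives $U$ at least $\mathrm{vol}(U)/(g\Lambda)\ge K/(4\Lambda^2)$ ports. We add a new vertex, the *hub* of $U$, and join it to each port by a *port edge*. Call the resulting graph $H^+$.

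**Claim 3.1.** *A cut of $H^+$ that separates two hubs has at least $\Lambda^{20}$ edges.*

*Proof.* Suppose it has fewer than $K/(8\Lambda^2)$ edges. Then each of the two hubs has a port whose port edge and walk both avoid the cut. Each walk has $g>q$ tokens. So the induced cut of $H$ has volume more than $q$ on both sides, contradicting thickness. □

**Claim 3.2.** *For an integer $\lambda=(q\Lambda)^{O(1)}$, every $v\in V(H)$ has a random* access path *to a hub with at most $\lambda$ edges. If $\deg_H(v)$ access paths are taken from every $v$, each edge has expected load at most $\lambda$.*

*Proof.* When the collection of clusters stops, all vertices $v$ outside them can send $\deg_H(v)$ units into the clusters with congestion $g$. A cluster vertex then holds at most $g+1$ units per token.

Inside a cluster, let each token send one unit and let each port receive the same amount $\theta\le g\Lambda$. The net demand across a cut is at most $\theta$ times the number of tokens on either side. So congestion $\theta g$ suffices.

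Together these flows show that in $H^+$ every $A\subseteq V(H)$ has $|\partial A|\ge\psi\,\mathrm{vol}(A)$, where $1/\psi=(q\Lambda)^{O(1)}$. By Cheeger's inequality for Dirichlet eigenvalues [6], a lazy random walk avoids the hubs for $t$ steps with probability at most $\sqrt{\mathrm{vol}(H^+)}\,e^{-t\psi^2/4}$. This is at most $1/2$ for some $t=O(\psi^{-2}\log m)$.

The access path is this walk, stopped at the first hub and conditioned on stopping within $t$ steps. Before conditioning, the expected number of walks at a vertex of $H$ never exceeds its degree in $H^+$, so each step puts expected load at most 1 on an edge. Conditioning at most doubles the load, and we take $\lambda=2t$. □

### 3.2 The algorithm

Let $T$ be the tree of (F3) for $H^+$. A node counts as its own ancestor. Put $\ell=2B\lambda$ and $h=8B\Lambda^2$. The first two steps turn a drawn path into a *route*.

**Segments.** Mark every $\ell$-th vertex of the path, starting at a uniformly random offset. At each marked vertex insert an excursion to a hub and back along an access path. Cut the resulting walk at the hubs into *segments*, each with at most $L=\ell+2\lambda$ edges. The first and last are *end segments* (they coincide if no vertex is marked). The others are *inner* and join two hubs. The *top* of a segment is the lowest common ancestor in $T$ of all its vertices.

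**Shortcuts.** Consider each node $S$ of $T$ once. Suppose more than $2h$ of the remaining inner segments have top $S$. Pick one of the first $h$ and one of the last $h$ of these uniformly at random. Replace everything from the start of the former to the end of the latter by a *jump*, which is a demand between two hubs to be routed later.

Afterwards a route has at most $2h+2$ segments with any given top. Hence
$$\text{a route has at most }\Lambda^5\text{ segments whose tops lie on a given path from the root of }T.\tag{2}$$

**Sampling.** For each request make $\Lambda$ independent draws and turn them into routes, the *candidates*. Then choose one of the $\Lambda$ draws uniformly. The *chosen* routes of different requests are independent and have the distribution of a single draw.

**Repair.** For each edge $e$ of $H^+$, list the candidates that use $e$. Represent each by a segment through $e$ whose top is as high as possible, and sort the list by these tops, highest first. All these tops are ancestors of the ends of $e$.

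A *witness* at $e$ is a set of $\lfloor|I|/\Lambda+\varepsilon B\rfloor+1$ chosen routes inside a prefix or suffix $I$ of the list. Call $e$ *critical* if some prefix contains a witness. For a critical edge take the shortest such prefix, and define:

- $W(e)$, a witness in this prefix, and $\Sigma(e)$, the set of segments representing its routes;
- the *class* of $e$, which is the top of the segment representing the last candidate of the prefix;
- the *late* candidates at $e$, which are this last candidate and all that follow it.

Within each class, *select* a maximal set of critical edges whose sets $\Sigma(e)$ are pairwise disjoint. For every critical edge $e$ there is then a selected edge $e'$ of the same class and a segment $\tau\in\Sigma(e)\cap\Sigma(e')$. Fix one such $\tau$ as the *owner* of $e$.

For each owner $\tau$, take a maximal family of pairwise disjoint witnesses at edges of $\tau$. The routes in this family are the *culprits* of $\tau$. The repair has two rules.

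1. Abandon every chosen route that has a critical edge on an end segment.
2. For every critical edge $e$, take the remaining routes that are late at $e$ and are culprits of its owner. Replace each of their segments through $e$ by a jump.

**Routing.** Route all jumps in $H^+$ by (F4), and shorten each resulting walk to a path. Replace the passages through each hub by paths in its cluster, using Claim 2.2. If one of the high-probability bounds below fails, output nothing.

### 3.3 Analysis

The flow through a vertex $v$ is at most $B\deg_H(v)$, and a vertex of a path is marked with probability $1/\ell$. By Claim 3.2 the excursions put expected load at most $2B\lambda/\ell=1$ on each edge. So with high probability an edge of $H$ has at most $(1+\varepsilon)(B+1)\Lambda$ candidates in its list, and a port edge has at most $2\Lambda$.

Fix candidates with this property, so that only the choices remain random. A witness has at most $2B$ routes. The number of chosen routes in a part $I$ of a list is a sum of independent indicators with mean $|I|/\Lambda$. Hence an edge has a witness with probability at most
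$$p=e^{-\Omega(\varepsilon^2B)},$$
even if we condition on the choice of one request. By (1), we may assume that $p$ is smaller than any fixed inverse power of $q\Lambda$. In particular a chosen route is abandoned with probability at most $2Lp=e^{-\Omega(\varepsilon^2B)}$.

**Claim 3.3.** *After the repair, an edge with $N$ candidates in its list is used by at most $N/\Lambda+2\varepsilon B$ routes.*

*Proof.* This is clear if the edge is not critical. Otherwise split the list into the late suffix $I$ and the prefix $I'$ before it. By minimality, $I'$ has at most $|I'|/\Lambda+\varepsilon B$ chosen routes. The edge lies on its owner, so every witness at it contains a culprit of the owner. Therefore at most $|I|/\Lambda+\varepsilon B$ chosen routes of $I$ are not culprits. □

It remains to show that the jumps are sparse in every cut. For an edge set $F$, let $\nu(F)$ be the largest number of pairwise disjoint witnesses at edges of $F$. Disjoint witnesses involve disjoint sets of requests. So for $j\ge12p|F|$, (F5) gives
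$$\Pr[\nu(F)\ge j]\le\binom{|F|+j-1}{j}p^j\le\bigl(ep(1+|F|/j)\bigr)^j\le2^{-j}.$$
Thus, with high probability,
$$\nu(F)\le12p|F|+\Lambda\tag{3}$$
holds for any polynomial number of sets $F$ determined by the candidates. We apply this to the edge set of every candidate segment and find that each owner has at most $4B\Lambda$ culprits.

**Claim 3.4.** *With high probability, at most $u(f)/\Lambda^2$ jumps cross $V_f$, for every tree edge $f$.*

*Proof.* We may assume that $V_f$ separates two hubs, so that $u(f)\ge\Lambda^{20}$ by Claim 3.1.

*Jumps made by the repair.* By (2), an edge lies on at most $\Delta=2B\Lambda^6$ candidate segments. Let $F_1$ consist of the edges of the candidate segments that meet $\partial V_f$, and let $F_2$ consist of the edges of those that meet $F_1$. Then $|F_2|\le(\Delta L)^2u(f)$, and (3) gives
$$\nu(F_2)\le u(f)/(2\Lambda^{18}).$$

Suppose a segment $\sigma$ with exactly one end in $V_f$ is replaced because of the critical edge $e$. Let $\tau\in\Sigma(e')$ be the owner of $e$, where $e'$ is selected and has the same class $S$ as $e$. Then $e\in F_1$ and $e'\in F_2$. The route of $\sigma$ is late at $e$, so $S$ is an ancestor of the top of $\sigma$. This top lies above $f$. Hence there are at most $\Lambda$ possibilities for $S$.

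Fix $S$. For selected edges $e'$ of class $S$, the sets $\Sigma(e')$ are disjoint and the tops of their segments are ancestors of $S$. By (2), a route belongs to at most $\Lambda^5$ of the witnesses $W(e')$. Picking disjoint witnesses greedily shows that $F_2$ contains at most $2B\Lambda^5\nu(F_2)$ such edges.

Each of these edges accounts for at most $2B$ owners, and each owner for at most $4B\Lambda$ culprits. By (2) again, a culprit has at most $\Lambda^5$ segments with exactly one end in $V_f$. So the number of repair jumps across $V_f$ is at most
$$\Lambda\cdot2B\Lambda^5\nu(F_2)\cdot2B\cdot4B\Lambda\cdot\Lambda^5\le\Lambda^{16}\nu(F_2)\le\frac{u(f)}{2\Lambda^2}.$$

*Jumps made by shortcuts.* Here we do not condition on the candidates. If the jump made at node $S$ crosses $V_f$, then $f$ lies below $S$. One of the two picked segments has an end in $V_f$ and has top $S$, so it uses an edge of $\partial V_f$.

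The expected number of segments using $\partial V_f$ is at most $2Bu(f)$, and each is picked with probability at most $1/h$. The expected number of such jumps is therefore at most $u(f)/(4\Lambda^2)$. Routes are independent and each makes at most $\Lambda$ of these jumps. By the Chernoff bound there are at most $u(f)/(2\Lambda^2)$ with high probability. □

By Claim 3.4 and (F3), the jumps can be routed fractionally with congestion $1/\Lambda$. So (F4) routes them with congestion $O(1)$. By Claim 3.3 the resulting paths put load $(1+O(\varepsilon))B$ on edges of $H$ and load $O(\varepsilon B)$ on port edges.

The passages through a hub thus split into $O(\varepsilon B)$ matchings on its ports. Clusters are disjoint, so removing the hubs adds $O(\varepsilon B)$ to the congestion. We have proved the following.

**Theorem 3.1.** *In a $q$-thick graph with at most $3m$ edges, at most $m$ requests of congestion at most $B$ can be rounded, provided $B\ge C\varepsilon^{-2}\log(q\Lambda)$.*

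## 4 Routers

Let $S$ be a proper nonempty vertex set of a connected graph $G$, and let $s=|\partial S|$. When routing inside $G[S]$ we identify a boundary edge with its end in $S$.

Call $S$ a *$b$-router* if every list of pairs of boundary edges, using each edge at most $b$ times, can be routed integrally in $G[S]$ with congestion $(1+O(\varepsilon))b$. A single vertex is a router. We will make a graph thick by contracting routers.

An *$a$-split* of $S$ is a partition into two or more sets $P$ with $\sum_P|\partial P|^a\le s^a$. Every nonempty subset of $S$ has a boundary edge. So if $s\le k$, repeated $a$-splits give at most $k^a$ parts, each with boundary at most $k$. The components of a disconnected set form an $a$-split, and we assume from now on that $G[S]$ is connected.

A cover of $S$ by subsets can be shrunk to a partition without increasing any boundary. Indeed,
$$|\partial(A\setminus A')|+|\partial(A'\setminus A)|\le|\partial A|+|\partial A'|,$$
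so the intersection of two sets can always be removed from one of them.

Call $A\subseteq S$ *small* if $|\partial A|\le(1-\varepsilon/6)s$. Call $W\subseteq S$ *absorbing* if all edges of $\partial S$ can simultaneously send one unit to $W$ in $G[S]$ with congestion $1+\varepsilon$.

**Claim 4.1.** *Let $a\ge1/\varepsilon$. If $W$ is not absorbing, we can find a small set containing $W$ or an $a$-split of $S$.*

*Proof.* A minimum cut gives $W\subseteq A\subset S$ with $(1+\varepsilon)x<y$. Here $x$ is the number of edges between $A$ and $S\setminus A$, and $y$ is the number of edges of $\partial S$ attached to $S\setminus A$. Then $|\partial A|\le s-\varepsilon y/2$ and $|\partial(S\setminus A)|\le2y$. If $y\ge s/3$ then $A$ is small. Otherwise, with $z=y/s$,
$$(1-\varepsilon z/2)^a+(2z)^a\le1-\varepsilon z/2+2z(2/3)^{a-1}\le1.\qquad\square$$

### 4.1 Fractional routers

Call $S$ a *fractional router* if there is a distribution $\pi$ on $S$ such that all boundary edges can simultaneously send $\pi(v)$ units to every $v\in S$ with congestion $1+2\varepsilon$. This can be tested by linear programming. Pairs that use each boundary edge at most $b$ times can then be routed fractionally with congestion $(1+2\varepsilon)b$, by letting the two ends of each pair meet according to $\pi$.

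**Claim 4.2.** *For some $a=O(\varepsilon^{-2})$, if $S$ is not a fractional router then we can find an $a$-split of $S$.*

*Proof.* Duality gives lengths on the edges of $G[S]$, with sum 1, such that from every vertex the distances to the $s$ boundary edges add up to more than $1+2\varepsilon$. Let $\rho=\varepsilon/s$. No ball of radius at most $\rho$ is absorbing, since otherwise the distances from its centre would add up to at most $1+\varepsilon+s\rho$. By Claim 4.1 we may assume that each such ball lies in a small set.

View edges as intervals. Let $\mu(v,r)$ be the total length within distance $r$ of $v$, plus $1/s$ for each boundary edge within that dist. The total measure is 2. Put $\rho_j=4^{-j}\rho$, and let the *type* of $v$ be the least $j\ge1$ with $\mu(v,\rho_j)\ge2\cdot8^{-j}$. It exists because some boundary edge is farther than $\rho$ from $v$, which gives $\mu(v,\rho_j)\ge\rho_j$. A vertex of type $j$ has $\mu(v,4\rho_j)\le16\cdot8^{-j}$.

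For each $j$ take a maximal set of vertices of type $j$ with pairwise distances above $2\rho_j$. There are at most $8^j$ of them. By averaging, around each there is a ball with radius in $[2\rho_j,4\rho_j]$ and boundary at most
$$\frac{16\cdot8^{-j}}{2\rho_j}+16\cdot8^{-j}s\le\frac{12s}{\varepsilon2^j}.$$
These balls cover $S$. Replace each ball that is not small by a small set containing it, and shrink the cover to a partition. Its parts satisfy
$$\sum_P|\partial P|^a\le\bigl((1-\tfrac\varepsilon6)s\bigr)^{a-4}\sum_{j\ge1}8^j\Bigl(\frac{12s}{\varepsilon2^j}\Bigr)^4=(1-\tfrac\varepsilon6)^{a-4}\Bigl(\frac{12}{\varepsilon}\Bigr)^4s^a.$$
This is at most $s^a$ for $a=4+\lceil24\varepsilon^{-1}\ln(12/\varepsilon)\rceil$. □

### 4.2 Integral routers

In this subsection $s\le k$ and $\varepsilon^{-2}\log k\le b\le k$.

**Claim 4.3.** *There is $X=k^{O(\log k)}$ with the following property. If $G[S]$ has $X$ walks with absorbing vertex sets, which together use every edge at most twice, then $S$ is a $b$-router.*

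*Proof.* Put one token on each walk and let $g=2k+1$. A set $A\subseteq S$ with $g$ tokens either has more than $k$ edges to $S\setminus A$ or contains a whole walk. By the max-flow min-cut theorem, every set with $g$ tokens is absorbing. In particular its boundary is at least $s/2$.

Let $g'=4kg$. A *region* is a connected set $U\subseteq S$ such that every cut of $G[U]$ with more than $g'$ tokens on both sides has at least $s/8$ edges.

*Finding a region.* Let $A$ be connected, with $t\ge g$ tokens and $|\partial A|\le z$. Split $A$ repeatedly by Claim 2.1 with $\kappa=s/8$. If this ends with $j$ regions, their boundaries add up to at least $js/2$ and at most $z+js/4$. Hence $js\le4z$, and one region has at least $t/(4z)$ tokens and boundary at most $2z$.

*A tree of regions.* We build a binary tree of depth at most $\lceil4\log_2k\rceil$, whose root is a region found in $S$. At a region $U$ with $t$ tokens, apply Claim 2.1 with $\kappa=k^3$ and group size $\lfloor t/(16k^3)\rfloor$. If a cut is returned, we find a region in each side, and these are the children of $U$.

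Boundaries grow from $z$ to at most $2(z+k^3)$ per level, so they remain $k^{O(1)}$. The number of tokens therefore drops by a factor $k^{O(1)}$ per level. We choose $X$ so that every region of the tree has at least $k^{10}$ tokens.

If no cut is returned, every cut of $G[U]$ with fewer than $k^3$ edges has a side with at most $t/4$ tokens. Apply (F1) with $\phi=k^3/(Ct\log^2t)$, which deletes fewer than $k^3$ edges. Some component has at least $t/2$ tokens, since otherwise a union of components would have strictly between $t/4$ and $3t/4$. As $\log t=O(\log^2k)$, Claim 2.2 with group size $\lceil1/\phi\rceil$ gives this component at least $5k^2$ ports, whose walks have more than $g'$ tokens each. We call $U$ a *crossbar* and these walks its *stations*. For every other region, the stations are the walks of $5k^2$ groups with more than $g'$ tokens each.

*Routing in the tree.* Suppose the ends of $N\le k^2$ pairs lie on distinct stations of a region $U$ of depth at most $\log_2k$. If $N\le1$ or $U$ is a crossbar, we route them with congestion $O(1)$. Otherwise we divide the pairs evenly between the children, and move each half to distinct stations of its child as follows.

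A unit flow between a station of $U$ and a station of a child needs congestion only $8/s$ in $G[U]$. It does not matter which end reaches which station of the child. So each half is a single-commodity flow problem and has an integral solution of congestion $O(N/s+1)$. Moving along stations adds $O(1)$. We then recurse in the two children, which are disjoint. The total congestion is $O(N/s+\log k)$.

*Routing from the boundary.* Let $R\in[1/\varepsilon,2/\varepsilon)$ be a power of two. Colour the given pairs with $R$ colours so that each colour uses a boundary edge at most $\beta=2\lceil b/(2R)\rceil$ times. For this, orient the pairs with in- and out-degrees at most $\lceil b/2\rceil$ and colour the resulting bipartite graph equitably. Read each colour as a binary string, and assign it to the corresponding region at depth $\log_2R$, or to the crossbar met on the way.

Give each colour $\beta s$ stations of its own in that region, which is possible as $R\beta s\le5k^2$. Stations are absorbing. Averaging over them gives a flow of congestion $(1+\varepsilon)\beta$ in which each boundary edge sends $\beta$ and each of these stations receives 1. We round it as a single-commodity flow. All colours together cost $R\lceil(1+\varepsilon)\beta\rceil=(1+\varepsilon)b+O(1/\varepsilon)$.

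A crossbar routes all its pairs with congestion $O(1)$. Any other region receives at most $\beta s/2$ pairs and routes them with congestion $O(\beta+\log k)=O(\varepsilon b)$. □

We now look for such walks, with $a=C\varepsilon^{-1}\log^2k$, and stop whenever Claim 4.1 returns an $a$-split.

If a single vertex is absorbing, one integral flow to it shows that $S$ is a router. Otherwise $S$ is covered by small sets, so we can partition it into small connected parts. If there are fewer than $(2k+1)X$ parts, they form an $a$-split. If there are more, put a token in each part and form $X$ groups with at least $2k+1$ tokens each. If all their walks are absorbing, Claim 4.3 applies.

Otherwise a small set $A$ contains one of the walks. It splits at most $k$ parts, so it contains at least $k+1$ whole parts. Replace these by $A$, shrink to a partition, and take components. All parts are still small and the sum of their boundaries has decreased, so this happens only polynomially often.

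**Theorem 4.1.** *If $|\partial S|\le k$ and $\varepsilon^{-2}\log k\le b\le k$, then $S$ can be partitioned into $k^{O(\varepsilon^{-1}\log^2k)}$ $b$-routers, each with boundary at most $k$.*

### 4.3 Contracting routers

**Claim 4.4.** *Consider at most $m$ requests of congestion at most $B$ in a connected graph with at most $m$ edges. Suppose that*

1. *every cut with fewer than $K$ edges has a side with at most $k-K$ ends of requests;*
2. *for $B\le b\le2B$, sets with boundary at most $k$ can always be partitioned into at most $k^a$ $b$-routers with boundary at most $k$;*
3. *$B\ge C\varepsilon^{-2}a\log k$.*

*Then the requests can be rounded.*

*Proof.* Move each end of a request to a new leaf attached to it. We maintain a partition of the old vertices into routers, initially singletons. Let $H$ be the graph obtained by contracting them. Put $\deg_H(v)$ tokens on each vertex of $H$, and apply Claim 2.1 with $\kappa=K$ and $g=3k^{a+1}$.

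Suppose a cut is returned. Its sides are connected, so each new leaf is on the side of its neighbour. By the first assumption, the old vertices of one side form a set with boundary at most $k$, including leaf edges. Discard the present routers in this set and partition it afresh by the second assumption. The volume of the side drops to at most $k^{a+1}+k<g$, and we repeat.

In the end $H$ is $4Kg$-thick. Theorem 3.1 rounds the requests in $H$ with congestion $b=(1+O(\varepsilon))B$, and we complete the paths inside the disjoint routers. □

Theorem 4.1 gives too many routers for our final bound, and Claim 4.2 gives few routers but only fractional ones. Rounding inside the latter combines the two.

**Theorem 4.2.** *If $|\partial S|\le k$ and $C\varepsilon^{-4}\log k\le b\le k/2$, then $S$ can be partitioned into $k^{O(\varepsilon^{-2})}$ $b$-routers, each with boundary at most $k$.*

*Proof.* By Claim 4.2 it suffices to show that a connected fractional router $S$ with boundary at most $k$ is a $b$-router. Take $G[S]$ with its boundary edges, each ending in a leaf of its own. Contract the routers of Theorem 4.1. The resulting graph $G'$ has at most $m=k^{O(\varepsilon^{-1}\log^2k)}$ edges, and we take $m\ge k^2$. For this $m$, both $\Lambda$ and $K$ are $b^{O(1)}$.

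The given pairs form at most $k^2$ requests of mass 1 in $G'$, of congestion at most $B=\lceil(1+2\varepsilon)b\rceil$. Since $S$ is a fractional router, a cut with fewer than $K$ edges has fewer than $2K$ of the added leaves on one side. So the first assumption of Claim 4.4 holds with $k_1=K+2Kb=b^{O(1)}$ in place of $k$.

Theorem 4.1 gives the second assumption with $a=O(\varepsilon^{-1}\log^2b)$. The third then reads $b\ge C\varepsilon^{-3}\log^3b$, which holds because $b^{3/4}\ge\varepsilon^{-3}$ and $b$ is large.

Each request is left unrouted with probability at most $e^{-\Omega(\varepsilon^2b)}+m^{-10}\le k^{-3}$. So all are routed with probability at least $1/2$, and we repeat until they are. Expanding the contracted routers costs one more factor $1+O(\varepsilon)$. □

## 5 Maximum multicommodity flow

We are given an undirected graph on $n$ vertices with integer capacities $c(e)$, and terminal pairs $(s_j,t_j)$ with bounds $d(j)\in\mathbb N\cup\{\infty\}$. We wish to maximize the total flow, with commodity $j$ sending at most $d(j)$. Let OPT be the fractional optimum. After merging parallel edges and equal pairs, a basic optimal solution uses at most $n^2$ paths.

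Let $m=n^4$, define $\Lambda$ and $K$ as in section 3, and put $B=\lceil C\varepsilon^{-4}\log\Lambda\rceil$. We assume that $\varepsilon\ge1/\log n$ and that $c(e)\ge B/\varepsilon$ for all edges. The algorithm is as follows.

1. Multiply the optimal flow by $1-C\varepsilon$ and keep the integer part of the flow on each path. If commodity $j$ has $F_j$ units left, divide them into $\lceil F_j\rceil$ requests. Let $y(e)$ be the load of all requests on $e$.
2. Replace each request by the average of $\Lambda$ independent draws from it, and delete requests of mass 0. With high probability the new loads satisfy $y'(e)\le(1+\varepsilon)y(e)+1$. If they do not, discard all requests.
3. Replace each edge $e$ by $\lceil y'(e)/B\rceil$ parallel copies and spread its flow evenly over them.
4. Put a token at each end of each request. Apply Claim 2.1 repeatedly to the components, with $\kappa=K$ and $g=\lceil2KB\Lambda/\varepsilon\rceil$. Delete every cut returned, together with the flow that uses it. (This is a simple form of the decomposition in [5].)
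5. Round the requests in each component by Claim 4.4.

### 5.1 Analysis

We first check that Claim 4.4 applies. After step 4 its first assumption holds with $k=K+4Kg\le\Lambda^{50}$. Theorem 4.2 gives the second with $a=O(\varepsilon^{-2})$. The third holds by our choice of $B$.

**Claim 5.1.** *The output is feasible and has expected value $(1-O(\varepsilon))\,\mathrm{OPT}$.*

*Proof.* Commodity $j$ gets at most $\lceil F_j\rceil$ new paths, so the integer bound $d(j)$ is respected. The new paths load $e$ by at most $(1+O(\varepsilon))(y'(e)+B)$. Including the integer parts, the load is at most
$$(1+O(\varepsilon))\bigl((1-C\varepsilon)c(e)+B+1\bigr)\le c(e).$$

Step 2 preserves the total mass $M$ in expectation. It leaves each request with mass at least $1/\Lambda$, so there are at most $2\Lambda M$ tokens. Each cut in step 4 increases the number of components with at least $g$ tokens and destroys mass at most $KB$. The total loss is at most $2\Lambda M\cdot KB/g\le\varepsilon M$.

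Step 5 loses an expected fraction $e^{-\Omega(\varepsilon^2B)}\le\varepsilon$ of the mass. The low-probability failures lose $O(m^{-9})$ in expectation, which is negligible because a nonzero optimum is at least 1. □

### 5.2 Running time

The procedure solves polynomially many linear programs and flow problems, and makes polynomially many calls to (F1)–(F4). Its value never exceeds OPT. By Markov's inequality the value is $(1-O(\varepsilon))\mathrm{OPT}$ with probability at least $1/2$, and we repeat until it is.

Finally we take $\varepsilon$ to be a small constant times $\omega$. If $\varepsilon\ge1/\log n$ then $B/\varepsilon=O(\omega^{-5}\log\log n)$. If $\varepsilon<1/\log n$ then capacities $C\omega^{-5}$ are large enough for randomized rounding [17].

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for $0<\omega\le1$. In an undirected graph on $n\ge16$ vertices with integer capacities at least $C\omega^{-5}\log\log n$, one can compute, in expected polynomial time, a feasible integral multicommodity flow of total value at least $\mathrm{OPT}/(1+\omega)$. The commodities may have integer upper bounds.*

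Setting all $d(j)=1$ gives the first corollary below. Multiplying capacities and bounds by a common integer gives the second.

**Corollary 5.2.** *For every congestion $c\ge C\omega^{-5}\log\log n$, undirected edge-disjoint paths with congestion $c$ has a randomized polynomial-time $(1+\omega)$-approximation, measured against the optimum with the same congestion.*

**Corollary 5.3.** *In an undirected graph with integer capacities, maximum multicommodity flow has a $(1+\omega)$-approximation in which every path carries an integer multiple of $1/\lceil C\omega^{-5}\log\log n\rceil$.*

## 6 Small capacities

To show that the order $\log\log n$ is necessary, we adapt the random hypergraph construction of Andrews *et al.* [2]. In our setting the fractional and integral flows have the same capacities, and a commodity may be routed several times.

Take $N$ commodities and $M=\lceil e^{9c}\rceil N$ independent, uniformly random sets of $c+1$ commodities, called *blocks*. Create one edge for each block, with no shared ends. Commodity $i$ has new terminals and a *canonical path*, which passes through the edges of its blocks in some order and joins them by private edges. All capacities are $c$.

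Sending $c/(c+1)$ along each canonical path is feasible, so $\mathrm{OPT}\ge N/2$. We divide the paths of an integral flow into three kinds.

*Canonical paths.* Suppose commodity $i$ uses its canonical path $x_i\le c$ times and $\sum_ix_i\ge N/8$. Since $\sum_v v^{-2}<2$, there is $1\le v\le c$ such that $I=\{i:x_i\ge v\}$ has size at least $N/(16v^2)$. A block with more than $c/v$ members in $I$ would be overloaded.

For fixed $v$ and $I$, and large $N$, a random block has this many members in $I$ with probability at least $(32v^2)^{-2c/v}\ge e^{-7c}$. So, except with probability $c2^N\exp(-e^{2c}N)$, such a block exists for all $v$ and $I$. Then every integral flow has fewer than $N/8$ canonical paths.

*Long paths.* The graph has at most $(c+3)M$ edges. So at most $N/16$ paths have more than $g=16c(c+3)M/N=e^{O(c)}$ edges.

*Short paths that are not canonical.* Consider the incidence graph of commodities and blocks. Call commodity $i$ *good* if the ball of radius $2g+2$ around it has no cycle. A path with at most $g$ edges from $s_i$ lies in the union of the canonical paths of commodities within distance $2g$ of $i$. For good $i$ this union is a tree, so a short $s_i$-$t_i$ path is canonical.

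A commodity that is not good lies in a subgraph with $O(g)$ vertices formed by a cycle and an attached path. Such a subgraph with $x$ commodities and $y$ blocks has $x+y$ edges. Each shape therefore occurs at most $N^xM^y((c+1)/N)^{x+y}=e^{O(cg)}$ times in expectation, independently of $N$. For some $N=\exp(e^{O(c)})$, with probability at least $1/2$, at most $N/(16c)$ commodities are not good. Each of them sends at most $c$ units.

With positive probability, then, every integral flow has value less than $N/8+N/16+N/16=N/4$. The graph has $\exp(e^{O(c)})$ vertices, and we may add isolated ones.

**Theorem 6.1.** *There is a constant $\delta>0$ such that, for every integer $1\le c\le\delta\log\log n$, some undirected instance on $n$ vertices with all capacities $c$ has no integral multicommodity flow of value $\mathrm{OPT}/2$ or more.*
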